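# A Tail-Screening Approach to Feature Selection under Student's t Designs with Sharp Sample Size Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study feature selection in the model $y=f(Wx)+\epsilon$ when the link $f$ is fixed, the number $s$ of relevant features grows, and the $p$ features are independent Student variables with $\nu>2$ degrees of freedom. Under a Gaussian design, efficient methods are believed to need about $s^k$ observations, where the generative exponent $k$ of the link can be arbitrarily large. We show that heavy tails cap this exponent. A rank statistic selects the relevant features from $O(s^{\nu/2}\log p)$ observations for every single-index link, and for deep networks under a condition weaker than a nonzero Stein diagonal. For $\nu<4$, this breaks the quadratic barrier in sparse phase retrieval for every signal. For a general single-index link, the same statistic needs $O(s^\alpha\log p)$ observations, where
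$$\alpha=\min\Big\{\frac\nu2,\ \min_{k\in\Lambda}\Big(k-2\Big\lfloor\frac{k-1}4\Big\rfloor\Big)\Big\}$$
and $\Lambda$ is the set of Hermite degrees visible in the response. A lower bound for low-degree statistics matches this exponent for every link when $p$ is large. When $\nu/2$ is the smaller term, we also obtain matching leading constants.

## 1 Introduction

Feature selection asks which coordinates of a vector $x\in\mathbb R^p$ affect a response $y$. We consider the model
$$y=f(Wx)+\epsilon,\tag{1}$$
where $W\in\mathbb R^{k_1\times p}$ has $s$ nonzero columns, indexed by $\mathcal S_0$. A deep network has this form, with the layers after the first absorbed into $f$.

Du, Li, Gu and Feng (2025) estimate $\mathcal S_0$ from the Stein matrix $\mathbb E[yT(x)]$, where $T$ is the second-order score of the design. By screening its diagonal, they obtain consistency for $n=\Omega(s\log p)$, provided that each relevant feature has a second-order signal of constant size (their Assumption 4 and Theorem 3). Their Assumption 2 gives each relevant column a squared norm of order $1/s$. If the link is held fixed as $s$ grows, the diagonal entries are therefore $O(1/s)$, and separating them from noise takes at least about $s^2\log p$ observations.

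Under a Gaussian design this loss appears unavoidable. For sparse phase retrieval, efficient algorithms use $s^2\log p$ observations (Cai, Li and Ma, 2016), and there is evidence that the square is necessary (Brennan and Bresler, 2020; Arpino and Venkataramanan, 2023). For a general single-index link, the relevant quantity is the generative exponent $k$, which can be any positive integer (Damian et al., 2024). For $s=o(\sqrt p)$, Chen et al. (2025) give an algorithm and a statistical query lower bound of order $s^k$, up to logarithms.

Du et al. also run their method on Student's $t$ inputs with seven degrees of freedom, as a check of robustness. This suggests a different question. *Does a Student design make feature selection easier than a Gaussian one, and which power of $s$ does it require?*

We answer this for independent Student features. First, $s^{\nu/2}\log p$ observations suffice however large the generative exponent is. With seven degrees of freedom, every single-index link is handled by $O(s^{7/2}\log p)$ observations, and as $\nu\downarrow2$ the rate approaches $s\log p$. Second, we find the exponent of each single-index link. Besides the tails, the excess kurtosis of the design helps, and it roughly halves a large Gaussian exponent. Third, when the tails give the better rate, we locate the threshold up to a factor $1+o(1)$.

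Our upper bounds are polynomial-time algorithms. Our lower bounds are theorems about low-degree statistics for the associated testing problem. As usual, they are evidence, and not proof, that every polynomial-time method fails.

Section 2 describes the method and related work. Section 3 proves selection consistency, and Section 4 treats phase retrieval. Section 5 gives the lower bounds and the sharp threshold, and Section 6 lists open questions. Proofs are in the supplementary material.

**Notations:** $Z$ is a standard Gaussian vector in $\mathbb R^{k_1}$. The $N(0,v)$ density is $\varphi_v$, with $\varphi=\varphi_1$, and $\mathrm{He}_k$ is the $k$th Hermite polynomial. Limits are taken as $s\to\infty$. The constants $c,C>0$ may change from line to line. They depend only on the fixed parts of the model, and never on $s$, $p$, $n$ or $W$.

## 2 Feature selection via tail screening

### 2.1 Problem setup

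We observe $n$ independent copies of $(x,y)$ from (1). The noise $\epsilon\sim N(0,\sigma^2)$ is independent of $x$, and $\sigma>0$ and $k_1$ are fixed. The link $f$ is fixed, measurable, of polynomial growth, and not almost everywhere constant. This covers nonconstant ReLU networks and Hölder functions.

The coordinates of $x$ are independent Student variables with $\nu>2$ degrees of freedom, scaled to unit variance. Their density satisfies
$$P(u)\propto\Big(1+\frac{u^2}{\nu-2}\Big)^{-(\nu+1)/2},\qquad P(u)\sim c_\nu|u|^{-\nu-1}\quad(|u|\to\infty),$$
which defines $c_\nu$.

### 2.2 Subset estimation via the largest feature values

The diagonal of the second-order score is $P''(x_j)/P(x_j)$. It tends to zero in the tails, so it gives little weight to large values of $x_j$. Yet a value of order $\sqrt s$ shifts the index $Wx$ by a constant, and such values occur with probability of order $s^{-\nu/2}$.

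The possible gain is visible in Stein's formula. Put $P_\lambda(u)=P(u/\lambda)/\lambda$ and replace the score by $P_\lambda''/P$. The resulting moment is the expected second derivative under a design in which $x_j$ has been stretched by $\lambda$. The second moment of the new weight is of order $\lambda^{\nu-4}$. Taking $\lambda\asymp\sqrt s$ suggests the sample size $s^2\lambda^{\nu-4}\asymp s^{\nu/2}$. Our algorithm searches over the scale by using ranks.

> **Algorithm 1: Feature selection via tail screening**
>
> **Require:** Data $(x_i,y_i)$, $i=1,\dots,n$.
>
> 1. Compute the empirical distribution function $\hat F$ of the responses.
> 2. For $j\le p$ and $m\le n$, compute the empirical distribution function $\hat F_{j,m}$ of the responses of the $m$ observations with the largest $x_{ij}$.
> 3. Set $M_j=\max_m\sqrt m\,\|\hat F_{j,m}-\hat F\|_\infty$.
> 4. **Return** $\hat{\mathcal S}_0=\{j:M_j>2\sqrt{\log(np)}\}$.

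The algorithm takes $O(pn^2)$ operations. It needs no knowledge of $f$, $k_1$, $s$, $\sigma$ or $\nu$.

### 2.3 Comparisons with earlier methods

Algorithm 1 is a marginal screening rule in the sense of Fan and Lv (2008). It is a relative of the Kolmogorov filter (Mai and Zou, 2015), weighted so that a few extreme observations can decide the outcome.

Work on heavy-tailed designs usually aims to retain the Gaussian guarantees. Examples are the truncated Stein estimator of Yang et al. (2017), and the recent results of Zhou et al. (2026) and Huang and Li (2026). Other changes of design are known to affect the difficulty of index models, including a different radial law (Joshi et al., 2025) and a random shift of the mean (Cornacchia, Mikulincer and Mossel, 2025). Our design is centered, symmetric and isotropic, and its index is asymptotically Gaussian.

Subquadratic phase retrieval is known for specially constructed measurements (Bahmani and Romberg, 2015; Pedarsani et al., 2017), and signals with a dominant entry are easier (Wu and Rebeschini, 2021). Li (2016) uses stable designs to decode one-bit measurements coordinate by coordinate. The same principle, that one large entry can isolate one feature, underlies separate decoding in group testing (Scarlett and Cevher, 2018). We know of no earlier subquadratic guarantee for all signals under a fixed finite-variance law for independent entries, and no earlier determination of the exponent under Student designs.

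## 3 Feature selection consistency

### 3.1 Feature selection consistency in DNNs

**Assumption 1.** $WW^\top=I_{k_1}$, and the vectors $v_j=\sqrt s\,W_{\cdot j}$, $j\in\mathcal S_0$, lie in a fixed compact set $\mathcal V\subset\mathbb R^{k_1}\setminus\{0\}$.

This is the incoherence condition of Du et al., with the rows normalized.

**Assumption 2.** For each $v\in\mathcal V$, the law of $f(Z+tv)+\epsilon$ is not the same for all $t\in\mathbb R$.

To interpret Assumption 2, note that $u\mapsto\mathbb Ef(Z+u)$ is entire. Its Taylor coefficients are the Hermite coefficients of $f$, so it has a nonzero homogeneous part of positive degree. The assumption holds at every $v$ where some such part is nonzero. This has three consequences.

- It is automatic when $k_1=1$.
- For any link, it holds at all $v$ outside a proper algebraic cone.
- It holds if the limiting Stein diagonal $v^\top\mathbb E[f(Z)(ZZ^\top-I)]v$ is nonzero on $\mathcal V$.

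**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C$ such that, if $s\ge C$ and $n\ge Cs^{\nu/2}\log p$, Algorithm 1 satisfies*
$$\mathbb P(\hat{\mathcal S}_0=\mathcal S_0)\ge1-\frac7{np}.$$

The expected Hessian may be singular, or even zero. For $\nu<4$, Theorem 1 also improves on diagonal screening in the cases where the diagonal is informative.

### 3.2 Feature selection consistency for every single-index link

Let $k_1=1$ and write $W=w^\top$. Define
$$\Lambda=\big\{k\ge1:\ \mathbb E[\mathrm{He}_k(Z)\mid f(Z)+\epsilon]\not\equiv0\big\}.$$
This set is nonempty, and its minimum is the generative exponent. Put
$$e(k)=k-2\Big\lfloor\frac{k-1}4\Big\rfloor,\qquad e_f=\min_{k\in\Lambda}e(k),\qquad\alpha=\min\{\nu/2,\,e_f\}.$$
The sequence $e(k)$ begins $1,2,3,4,3,4,5,6,5,6$.

**Theorem 2.** *Let $k_1=1$ and suppose that Assumption 1 holds. There is a constant $C$ such that the conclusion of Theorem 1 holds whenever $s\ge C$ and $n\ge Cs^\alpha\log p$.*

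The term $e_f$ comes from the fourth cumulant of the index, which is of order $1/s$ when it exists. Each use of this cumulant lowers the Hermite degree by four and costs a factor $s^2$ in sample size. The table compares $\alpha$ with the Gaussian exponent.

| Link | Gaussian | $\nu=3$ | $\nu=7$ | $\nu=20$ |
|---|---|---|---|---|
| $\max(z,0)$ | 1 | 1 | 1 | 1 |
| $\lvert z\rvert$ or $z^2$ | 2 | 3/2 | 2 | 2 |
| $z^2e^{-z^2}$ (Damian et al., 2024) | 4 | 3/2 | 7/2 | 4 |
| Any link with $\min\Lambda=9$ | 9 | 3/2 | 7/2 | 5 |

## 4 A screening-and-estimation mechanism for phase retrieval

For $f(z)=|z|$, no incoherence is needed. Take $2n$ observations and apply Algorithm 1 to the first half. On the second half, apply the eigenvector step of Du et al. with a bounded response. That is, let $\hat w$ be a unit eigenvector, for the eigenvalue of largest magnitude, of
$$\hat A=\frac1n\sum_{i=n+1}^{2n}\cos(y_i)\,T(x_{i,\hat{\mathcal S}_0}).$$
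Here $T$ is the Hessian of the density of the retained features divided by that density. Extend $\hat w$ by zeros to $\mathbb R^p$. If $\hat{\mathcal S}_0$ is empty, take any unit vector.

**Theorem 3.** *Let $y=|w^\top x|+\epsilon$, where $w$ is any unit vector with at most $s$ nonzero entries. With probability at least $1-8/n$,*
$$\min_\pm\|\hat w\pm w\|_2\le C\Big(\frac{s^{\nu/2}\log(np)}n\Big)^{1/\nu}.$$

For $2<\nu<4$, any fixed accuracy is thus reached in polynomial time with a subquadratic dependence on $s$.

## 5 Lower bounds and a sharp threshold

Let $k_1=1$. We compare two laws for the $n$ observations.

- Under $\mathbb P$, the set $\mathcal S_0$ is uniform among subsets of size $s$, and $w=\mathbf 1_{\mathcal S_0}/\sqrt s$.
- Under $\mathbb Q$, the responses have the same marginal law as under $\mathbb P$ but are independent of the features.

A consistent selector gives a consistent test between these laws. To see this, put $h(z)=\Pr(f(z)+\epsilon\le0)$. For a candidate set $S$, consider the covariance of $\mathbf 1\{y\le0\}$ and $h(s^{-1/2}\sum_{j\in S}x_j)$. It is zero under $\mathbb Q$, and it tends to $\operatorname{Var}h(Z)>0$ when $S=\mathcal S_0$. Any diverging number of fresh observations therefore verifies a candidate. By Hoeffding's inequality, an exhaustive search over $S$ solves the testing problem with $O(s\log p)$ observations.

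Following Brennan et al. (2021), a statistic has *sample degree* at most $D$ if it is a sum of functions in $L^2(\mathbb Q)$, each depending on at most $D$ observations. The dependence on those observations is arbitrary, so truncations and transformations are allowed. A sequence of statistics $\Psi$ with finite, nonzero variances *weakly separates* the two laws if
$$|\mathbb E_{\mathbb P}\Psi-\mathbb E_{\mathbb Q}\Psi|\ge c\,(\operatorname{Var}_{\mathbb P}\Psi+\operatorname{Var}_{\mathbb Q}\Psi)^{1/2}$$
for some fixed $c>0$. Degree of order $\log p$ is the usual proxy for polynomial time.

**Theorem 4.** *For every link and every $\delta>0$, there are $c_\delta,C_\delta>0$ with the following property. If $s^{C_\delta}\le p\le e^s$ and $n\le s^{\alpha-\delta}\log p$, then no statistics of sample degree at most $s^{c_\delta}\log p$ weakly separate $\mathbb P$ from $\mathbb Q$.*

Thus the exponent in Theorem 2 is matched for every link, even when the link is known and all relevant weights are equal.

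When the tails give the better rate, we can also identify the constant. Let $q_t$ be the density of $f(Z+t)+\epsilon$, and define
$$J=c_\nu\int_{\mathbb R}\frac{\mathrm{KL}(q_t\,\|\,q_0)}{|t|^{\nu+1}}\,dt,\qquad n^*=\frac{s^{\nu/2}\log p}J.$$

**Theorem 5.** *Suppose that $\nu/2<e_f$, $\log^2s=o(\log p)$ and $p\le e^s$. Then $0<J<\infty$, and the following hold for each $\delta\in(0,1)$.*

*(i) Let the nonzero weights be $\pm s^{-1/2}$. If $n\ge(1+\delta)n^*$, a marginal screening rule that knows $f,\sigma,\nu,s$ recovers $\mathcal S_0$ with probability tending to one. It uses $2np$ evaluations of one fixed function.*

*(ii) There is $c>0$ such that, if $n\le(1-\delta)n^*$, no statistics of sample degree at most $s^c\log p$ weakly separate $\mathbb P$ from $\mathbb Q$.*

Theorem 5 covers phase retrieval for $2<\nu<4$, and the link $z^2e^{-z^2}$ for $2<\nu<8$. The lower bounds use the conditioning and overlap-splitting method of Bandeira et al. (2022) and Coja-Oghlan et al. (2022). The main new ingredient is Lemma 5, which bounds the information carried by a small set of Student features. In the setting of Theorem 5, the leading term of this bound is linear in the size of the set.

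## 6 Discussion

A Student design can lower the power of $s$ needed for efficient feature selection. The gain has two sources, rare large entries and excess kurtosis. For single-index links and large $p$, these two account for the whole exponent within the low-degree framework.

Three questions remain open. Theorem 4 requires $p$ to exceed a power of $s$ that depends on $\delta$, so the exact exponent at a fixed ratio $\log p/\log s$ is not determined. For $k_1>1$ we prove only an upper bound. Finally, for a light-tailed design whose first non-Gaussian cumulant has order $m$, we conjecture that $k-2\lfloor(k-1)/m\rfloor$ replaces $e(k)$.

---

# Supplementary Material

We use the representation $x_j=\sqrt{\xi_j}\,G_j$, where all variables are independent, $G_j\sim N(0,1)$, and $\xi_j\sim(\nu-2)/\chi^2_\nu$. Thus $\mathbb E\xi_j=1$ and $\Pr(\xi_j>t)\le Ct^{-\nu/2}$.

## A Proof of Theorems in Section 3

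### A.1 Proof of Theorem 1

Let $F$ be the distribution function of $y$, and put
$$\beta_j=\sup_u\ \Pr(x_j>u)\,\big\|F(\cdot\mid x_j>u)-F\big\|_\infty^2.$$

**Lemma 1.** *With probability at least $1-7/(np)$,*
$$\{j:n\beta_j>40\log(np)\}\subset\hat{\mathcal S}_0\subset\mathcal S_0.$$

*Proof.* Put $\lambda=\sqrt{\log(np)}$. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), an empirical distribution function of $m$ independent observations has uniform error above $\lambda/\sqrt m$ with probability at most $2(np)^{-2}$. This applies to $\hat F$. It also applies to every $\hat F_{j,m}$ with $j\notin\mathcal S_0$, because that feature is independent of the responses. Outside these exceptional events, $M_j\le2\lambda$ for all $j\notin\mathcal S_0$.

Suppose that $n\beta_j>40\lambda^2$. Choose $u$ with $n\pi d^2>40\lambda^2$, where $\pi=\Pr(x_j>u)$ and $d=\|F(\cdot\mid x_j>u)-F\|_\infty\le1$. The number $N$ of observations with $x_{ij}>u$ is at least $n\pi/2$, except with probability $e^{-n\pi/8}\le(np)^{-5}$. Given which observations these are, their responses are independent with law $F(\cdot\mid x_j>u)$. So, except with a further probability $2(np)^{-2}$,
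$$M_j\ge\sqrt N\,d-2\lambda>2\lambda.$$
A union bound finishes the proof. ∎

**Lemma 2.** *Under Assumption 1, the laws of $Wx$ and $Wx-W_{\cdot j}x_j$ converge to that of $Z$ in total variation, uniformly in $W$ and $j$.*

*Proof.* Given $\xi$, these vectors are centered Gaussian. Each entry of the conditional covariance has the form $\sum_l\omega_l\xi_l$, with at most $s$ terms and $|\omega_l|\le C/s$. Truncation at a level $\tau$ gives
$$\mathbb E\Big|\sum_l\omega_l(\xi_l-1)\Big|\le C\tau s^{-1/2}+C\,\mathbb E(\xi_1-\tau)_+.$$
Take $\tau=s^{1/4}$. The conditional covariance then tends to $I_{k_1}$ in probability, uniformly. Gaussian laws are continuous in total variation at this covariance. ∎

*Proof of Theorem 1.* Define
$$m(v,t,b)=\Pr(f(Z+tv)+\epsilon\le b)-\Pr(f(Z)+\epsilon\le b),$$
$$H(v,u,b)=\int_u^\infty m(v,t,b)\,t^{-\nu-1}dt\qquad(u>0).$$
The function $m$ is bounded, continuous in $v$, and real analytic in $t$. By Assumption 2 and analyticity, for each $v\in\mathcal V$ there is a $b$ such that $m(v,\cdot,b)$ does not vanish identically on $(0,\infty)$. Hence $H(v,u,b)\ne0$ for some $u$. By compactness, there are finitely many pairs $(u,b)$ such that, for each $v\in\mathcal V$, one of them gives $|H(v,u,b)|\ge c$.

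Given $x_j>u\sqrt s$, the density of $x_j/\sqrt s$ converges in $L^1$ to $\nu u^\nu t^{-\nu-1}\mathbf 1\{t>u\}$. Lemma 2 therefore gives
$$F(b\mid x_j>u\sqrt s)-F(b)=\nu u^\nu H(v_j,u,b)+o(1),$$
uniformly in $j\in\mathcal S_0$. Since $\Pr(x_j>u\sqrt s)\asymp s^{-\nu/2}$, we obtain $\beta_j\ge cs^{-\nu/2}$. Because $s\le p$, the condition $n\ge Cs^{\nu/2}\log p$ implies $n\beta_j>40\log(np)$. Apply Lemma 1. ∎

### A.2 Proof of Theorem 2

The next lemma is an Edgeworth expansion in a weighted norm. It is used for both the upper and the lower bounds. Put $\rho=s^{1-\nu/2}$ and fix an even integer $L\ge2\nu$.

Consider at most $s$ weights $0\le\omega_j\le C/s$ with $\sum_j\omega_j=1-r/s$, where $0\le r\le s^{1/4}$. Let $\Sigma=\sum_j\omega_j\xi_j$. The density of $\sum_j\pm\sqrt{\omega_j}\,x_j$ is $\mu=\mathbb E\varphi_\Sigma$. Write $\|g\|_\mu^2=\int g^2/\mu$, so that $\|g\|_{L^1}\le\|g\|_\mu$.

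By Cauchy–Schwarz, any random function $g_\Sigma$ satisfies the pointwise bound
$$\frac{(\mathbb Eg_\Sigma)^2}\mu\le\mathbb E\frac{g_\Sigma^2}{\varphi_\Sigma}.\tag{2}$$
Also $1/\Sigma\le(\sum_j\omega_j)^{-2}\sum_j\omega_j/\xi_j$, and the $1/\xi_j$ are independent gamma variables. Hence, for each fixed $\lambda$ and all large $s$,
$$\mathbb Ee^{\lambda/\Sigma}\le C_\lambda.\tag{3}$$

**Lemma 3.** *There are coefficients $\gamma_0=1,\gamma_1,\dots,\gamma_{L-1}$ such that, for each fixed $a\ge1$ and uniformly in the weights,*
$$\Big\|\mu^{(a)}-\sum_{l<L}\gamma_l\varphi^{(a+2l)}\Big\|_\mu^2=o(\rho),\qquad|\gamma_l|\le C(1+r)^ls^{-\lceil l/2\rceil}+C\rho^{3/4}.$$
*Moreover, $\gamma_{2l}\ge cs^{-l}$ for $2l<L$, and $\|\varphi^{(k)}\|_\mu\le C_k$ for each $k$.*

*Proof. Step 1: moments.* Define $\tau$ by $s\tau^{-\nu/2}=\rho^{3/4}$. Then $\tau\to\infty$, and $\tau/s$ is a negative power of $s$. Put
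$$\Delta=\sum_j\omega_j\min(\xi_j,\tau)-1,\qquad\gamma_l=\frac{\mathbb E\Delta^l}{2^l\,l!}.$$
The cumulants of $\Delta$ satisfy
$$|\kappa_1|\le r/s+C\rho^{3/4},\qquad|\kappa_m|\le Cs^{1-m}\,\mathbb E\min(\xi_1,\tau)^m\le C(s^{1-m}+\rho^{3/4})\quad(m\ge2).$$
For the last inequality, the truncated moment is bounded when $m<\nu/2$ and is at most $C\tau^{m-\nu/2}\log s$ otherwise.

Expand $\mathbb E\Delta^l$ as a sum over partitions of $\{1,\dots,l\}$. Apart from terms of order $\rho^{3/4}$, a singleton contributes $r/s$ and a block of size $m\ge2$ contributes $Cs^{1-m}$. The total power of $1/s$ is an integer and is at least $l/2$. This proves the bound on $\gamma_l$. The same bound with $l=L$ gives $\mathbb E\Delta^L\le C\rho^{3/4}$. Since $\operatorname{Var}\Delta\ge c\sum_j\omega_j^2\ge c/s$, Jensen's inequality gives $\gamma_{2l}\ge cs^{-l}$.

*Step 2: the range $3/4\le\Sigma\le5/4$.* Let $\mathcal G=\{\Sigma=1+\Delta,\ |\Delta|\le1/4\}$. For $0\le l\le L$,
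$$\mathbb E[|\Delta|^l;\mathcal G^c]\le\Pr(\mathcal G^c)+\mathbb E\Delta^L\le C\rho^{3/4}.$$
In particular $\Pr(\mathcal G)\to1$, so $\mu\ge c\varphi_{3/4}$. It follows that $\|\varphi_v^{(k)}\|_\mu\le C_k$ for $v\in[3/4,5/4]$.

On $\mathcal G$, expand $\varphi_\Sigma^{(a)}$ in the variance, using $\partial_v\varphi_v=\varphi_v''/2$. The remainder has norm at most $C\Delta^L$. Consequently $\mathbb E[\varphi_\Sigma^{(a)};3/4\le\Sigma\le5/4]$ differs from $\sum_{l<L}\gamma_l\varphi^{(a+2l)}$ by $O(\rho^{3/4})=o(\rho^{1/2})$ in norm.

*Step 3: the range $\Sigma<3/4$.* Truncating the $\xi_j$ at a large constant and applying Hoeffding's inequality gives $\Pr(\Sigma<3/4)\le e^{-cs}$. By (2) and (3), the contribution of this range has squared norm at most
$$a!\,\mathbb E[\Sigma^{-a};\Sigma<3/4]\le Ce^{-cs/2}.$$

*Step 4: the range $\Sigma>5/4$.* We first show that $\Pr(\Sigma>5/4)\le C\rho$. The event $\max_j\xi_j>s$ has probability $O(\rho)$. The sum $\sum_j\omega_j\min(\xi_j,s)$ has mean at most one and variance $O(s^{-c})$. By Rosenthal's inequality, its central moment of a large fixed order $m$ is at most $C(s^{-cm/2}+s^{1-m}s^{m-\nu/2})\le C\rho$. Markov's inequality gives the claim.

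Now let $g=\mathbb E[\varphi_\Sigma^{(a)};\Sigma>5/4]$. Then $|g|\le C\rho$, so $\int_{|z|\le M}g^2/\mu\le C_M\rho^2$. For the remaining part, use (2) and $\mathbf 1\{|z|>M\}\le z^2/M^2$:
$$\int_{|z|>M}\frac{g^2}\mu\le\frac C{M^2}\,\mathbb E[\Sigma^{1-a};\Sigma>5/4]\le\frac{C\rho}{M^2}.$$
Since $M$ is arbitrary, $\|g\|_\mu^2=o(\rho)$. ∎

*Proof of Theorem 2.* By Theorem 1, we may assume that $e_f<\nu/2$. Let $k$ be the smallest element of $\Lambda$ with $e(k)=e_f$. The function $e$ is nondecreasing on each parity class, so $\Lambda$ contains no smaller integer of the same parity. Write $k=a+4l$ with $a\in\{1,2,3,4\}$. Then $e_f=a+2l$, and hence $\rho^{1/2}=o(s^{-l})$.

Since $k\in\Lambda$, there is a $b$ for which $h(z)=\Pr(f(z)+\epsilon\le b)$ satisfies $\int h\varphi^{(k)}\ne0$. Apply Lemma 3 with $\omega_j=w_j^2$ and $r=0$, and integrate the expansion against $h$. The terms of index below $2l$ vanish. Those of index above $2l$, and the remainder, are $o(s^{-l})$. Thus
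$$\Big|\int h\mu^{(a)}\Big|\ge cs^{-l}.$$

The score $T_a=(-1)^aP^{(a)}/P$ is a bounded rational function with mean zero, so $\int|T_a'|<\infty$. The function $u\mapsto\mathbb E[h(w^\top x)\mid x_j=u]$ has bounded derivatives by (3). Integrating by parts $a$ times gives
$$\operatorname{Cov}\big(T_a(x_j),\mathbf 1\{y\le b\}\big)=(-w_j)^a\int h\mu^{(a)}.$$
For $j\in\mathcal S_0$, this has magnitude at least $cs^{-e_f/2}$. The same covariance equals
$$\int T_a'(u)\operatorname{Cov}\big(\mathbf 1\{x_j>u\},\mathbf 1\{y\le b\}\big)\,du,$$
whose magnitude is at most $C\sqrt{\beta_j}$. Hence $\beta_j\ge cs^{-e_f}$, and Lemma 1 applies. ∎

## B Proof of Theorem 3

Put $\zeta=s^{\nu/2}\log(np)/n$. We may assume that $\zeta$ is smaller than a suitable constant, since otherwise the bound is trivial.

Let $M=1+\sigma$. Markov's inequality gives $\Pr(y\le4M)\ge3/4$. If $w_j\ne0$ and $x_j>8M/|w_j|$, then
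$$y>8M-|w^\top x-w_jx_j|-|\epsilon|.$$
The subtracted terms are independent of $x_j$, and their sum has mean at most $M$. So the conditional probability of $y\le4M$ is at most $1/4$. It follows that $\beta_j\ge c|w_j|^\nu$. On the event of Lemma 1, the set $S=\hat{\mathcal S}_0$ therefore satisfies
$$|S|\le s,\qquad\|w-w_S\|_2\le C\zeta^{1/\nu}\le1/2.$$

Condition on the first half of the data. Since $\mathbb E[\cos y\mid x]=e^{-\sigma^2/2}\cos(w^\top x)$, Stein's formula gives
$$\mathbb E\hat A=-e^{-\sigma^2/2}\,\mathbb E[\cos(w^\top x)]\,w_Sw_S^\top.$$
Here $\mathbb E\cos(w^\top x)\ge1-\frac12\mathbb E(w^\top x)^2=\frac12$.

For a unit vector $u$ supported on $S$,
$$u^\top Tu=\Big(\sum_ju_jT_1(x_j)\Big)^2-\sum_ju_j^2T_1'(x_j).$$
The variables $T_1(x_j)$ are independent, centered and bounded, and $T_1'$ is bounded. Hence $\cos(y)\,u^\top Tu$ is sub-exponential, uniformly in $u$. Bernstein's inequality on a $1/4$-net of the unit sphere gives, with probability at least $1-1/n$,
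$$\|\hat A-\mathbb E\hat A\|_2\le C\sqrt{(s+\log n)/n}\le C\zeta^{1/\nu}.$$
By the Davis–Kahan theorem, $\hat w$ is within $C\zeta^{1/\nu}$ of $\pm w_S/\|w_S\|_2$. This proves the theorem. ∎

## C Proof of Theorems in Section 5

### C.1 The information in a small set of features

**Lemma 4.** *Let $g_0,g_1$ be positive probability densities with $\int g_1^2/g_0\le K$. For every bounded $\psi$,*
$$\int\psi g_1-\int(e^\psi-1)g_0\le\mathrm{KL}(g_1\|g_0).$$
*If $\psi$ is $\log(g_1/g_0)$ clipped to $[-R,R]$, the gap is at most $(1+K)e^{-R}$. In particular, KL is uniformly continuous in $L^1\times L^1$ on such pairs.*

*Proof.* With $\ell=g_1/g_0$, the gap is $\int g_0\,[\ell\log(\ell e^{-\psi})-\ell+e^\psi]$. The bracket is nonnegative. For the clipped choice it vanishes when $e^{-R}\le\ell\le e^R$. It is at most $e^{-R}$ below this range and at most $\ell^2e^{-R}$ above it. Finally, for $|\psi|\le R$, the left side of the inequality is uniformly Lipschitz in $(g_0,g_1)$. ∎

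Fix a support $S$ of size $s$ with weights $s^{-1/2}$, and a subset $\mathcal T\subset S$ of size $r$. Put $U=s^{-1/2}\sum_{j\in\mathcal T}x_j$, and let $\mu$ be the density of the rest of the index. Define the channel
$$\mathcal Kh(y)=\int\varphi_{\sigma^2}(y-f(z))\,h(z)\,dz.$$
Then $\mathcal K\varphi^{(k)}=0$ for every positive integer $k\notin\Lambda$. By Cauchy–Schwarz, $\|\mathcal Kh\|_{\mathcal K\mu}\le\|h\|_\mu$.

The conditional density of $y$ given $U=u$ is $g_r(\cdot\mid u)=\mathcal K[\mu(\cdot-u)]$. Put
$$d_r(u)=\mathrm{KL}\big(g_r(\cdot\mid u)\,\|\,g_r(\cdot\mid0)\big),\qquad I_r=\mathbb E\,d_r(U).$$

**Lemma 5.** *There are $c_0\in(0,1/4]$ and $C_0$ such that, uniformly in $1\le r\le s^{c_0}$,*
$$I_r\le C_0r^{C_0}s^{-\alpha}\log s.$$
*If $\nu/2<e_f$, then $0<J<\infty$ and, uniformly in the same range,*
$$I_r\le(J+o(1))\,rs^{-\nu/2}.$$

*Proof.* Let $m=\lfloor\nu/2\rfloor+1$ and $d(u)=\mathrm{KL}(q_u\|q_0)$.

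*Step 1: bounds on $d_r$.* Data processing, joint convexity of KL and (3) give
$$d_r(u)\le\tfrac12u^2\,\mathbb E\Sigma^{-1}\le Cu^2.\tag{4}$$
By (2), $\|\mu(\cdot-u)\|_\mu^2\le\mathbb Ee^{u^2/\Sigma}$, which is bounded for $u$ in a compact set. Also $\Sigma\to1$ in probability, so $\mu\to\varphi$ in $L^1$. Lemma 4 shows that $d$ is continuous and that $d_r\to d$ uniformly on compact sets, uniformly in $r$.

For $|u|\le1$, (2) and (3) give
$$\|\mu^{(m)}(\cdot-u)\|_\mu^2\le\mathbb E\big[\Sigma^{-m}e^{u^2/\Sigma}\,\mathrm{He}_m(Z+u/\sqrt\Sigma)^2\big]\le C.$$
Bound KL by the $\chi^2$ divergence and expand $\mu(\cdot-u)$ in $u$. This gives
$$d_r(u)\le C\sum_{a=1}^{m-1}u^{2a}\|\mathcal K\mu^{(a)}\|_{\mathcal K\mu}^2+Cu^{2m}\qquad(|u|\le1).\tag{5}$$
When $\mathcal K$ is applied to the expansion of Lemma 3, only the terms with $k=a+2l\in\Lambda$ survive. For these terms, $l\le(k-1)/2$, and so
$$a+2\lceil l/2\rceil=k-2\lfloor l/2\rfloor\ge e(k)\ge e_f.$$
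Therefore
$$\|\mathcal K\mu^{(a)}\|_{\mathcal K\mu}^2\le Cr^{2L}s^{a-e_f}+o(\rho).\tag{6}$$

*Step 2: the law of $U$.* We need an elementary case of the principle of one large jump (Nagaev, 1979). Let $t\to\infty$ and $r\le t^{1/4}$. The probability that two of the $r$ variables $|x_j|$ exceed $t^{2/3}$ is $O(r^2t^{-4\nu/3})=o(rt^{-\nu})$. Outside that event, the sum differs from its term of largest magnitude by at most $t^{11/12}$. Hence the sum exceeds $t$ with probability $(1+o(1))\,rc_\nu t^{-\nu}/\nu$.

Put $\kappa=(m-\nu/2)/(4m)$ and $u_0=s^{\kappa-1/2}$, so that $u_0^{2m}=o(s^{-\nu/2})$. Uniformly in $r\le s^{\kappa/4}$ and $u\ge u_0$,
$$\Pr(U>u)=(1+o(1))\,rs^{-\nu/2}\,\frac{c_\nu}\nu\,u^{-\nu}.\tag{7}$$
Fix $M\ge1$. Integrating (7) and using symmetry gives
$$\mathbb E[U^{2m};|U|\le1/M]+\mathbb E[U^2;|U|>M]\le rs^{-\nu/2}\big(CM^{\nu-2m}+CM^{2-\nu}+o(1)\big).\tag{8}$$

We also have $\mathbb EU^2=r/s$. For $2\le a<m$, the inequality $\min(|U|,1)\le\sum_{j\in\mathcal T}\min(|x_j|/\sqrt s,1)$ gives
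$$\mathbb E[U^{2a};|U|\le1]\le Cr^{2a}s^{-a}\log s.$$
Combining these moments with (6), and taking $c_0$ small, we obtain
$$\sum_{a=1}^{m-1}\mathbb E[U^{2a};|U|\le1]\,\|\mathcal K\mu^{(a)}\|_{\mathcal K\mu}^2\le Cr^{2L+2m}s^{-e_f}\log s+o(rs^{-\nu/2}).\tag{9}$$

*Step 3: conclusion.* Equations (4), (5), (8) and (9) with $M=1$ prove the first claim.

Suppose now that $\nu/2<e_f$. Then $\min\Lambda\ge m$, so the expansion (5), applied to $\varphi$ in place of $\mu$, gives $d(u)\le Cu^{2m}$ near zero. Also $d(u)\le u^2/2$. Since $2<\nu<2m$, the integral $J$ is finite. It is positive because $d$ is continuous and Assumption 2 holds automatically.

For small enough $c_0$, the right side of (9) is $o(rs^{-\nu/2})$. By (7) and the uniform convergence of $d_r$, the range $1/M<|U|\le M$ contributes at most $(J+o(1))rs^{-\nu/2}$ to $I_r$. The other two ranges are controlled by (4), (5), (8) and (9). Let $s\to\infty$ and then $M\to\infty$. ∎

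### C.2 Proof of Theorems 4 and 5(ii)

**Lemma 6.** *There is a constant $C_1$ with the following property. Let $2\le n\le s^\nu$, $0<\eta\le1/4$, $0<\theta\le1/2$, and let $1\le r_0\le s^{1/4}$ be an integer. Suppose that*
$$\theta\eta\log p\ge2\log s,\qquad(1+\theta)s^{C_1\theta}\,nI_r\le(1-3\eta)\,r\log p\quad(1\le r\le r_0).\tag{10}$$
*Then no statistics of sample degree $D\le r_0\log p/\log^2s$ weakly separate $\mathbb P$ from $\mathbb Q$.*

*Proof.* The first condition implies $p^\eta\ge s^4$. Let $g$ be the marginal density of $y$, and let $\mathbb P_S$ be the law of the data given $\mathcal S_0=S$. Let $\mathbb E_{\mathcal T}$ be conditional expectation under $\mathbb Q$ given all responses and the features in $\mathcal T$. Put $\mathcal L_S=d\mathbb P_S/d\mathbb Q$. For a proper subset $\mathcal T\subset S$ of size $r$,
$$\mathcal L_{\mathcal T}:=\mathbb E_{\mathcal T}\mathcal L_S=\prod_{i=1}^n\frac{g_r(y_i\mid U_i)}{g(y_i)},\qquad\mathcal L_\emptyset=1.$$

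*Step 1: a likely event.* The polynomial growth of $f$ gives $\Pr(|y|>R)\le CR^{-c}$, uniformly in $s$. Hence $\Pr(g(y)<t)\le CR^{-c}+2Rt$ for all $R,t>0$. So there is a fixed power $B\ge1$ of $s$ such that, with probability tending to one,
$$B\,g(y_i)\ge\|\varphi_{\sigma^2}\|_\infty\quad\text{for all }i.\tag{11}$$
Choose $C_1$ so that $s^\nu B\le K:=s^{C_1}$. Let $\mathcal E_S$ be the event that (11) holds and that
$$\mathcal L_{\mathcal T}\le p^{(1-\eta)|\mathcal T|}\quad\text{for all }\mathcal T\subset S\text{ with }|\mathcal T|\le r_0.$$
We claim that $\mathbb P_S(\mathcal E_S)\to1$.

Put $\bar g_r=(1-1/n)g_r(\cdot\mid0)+g/n$. The product $\prod_i\bar g_r(y_i)/g(y_i)$ has mean one. It is therefore at most $s$ for all $1\le r\le r_0$, with probability at least $1-r_0/s$. Write $\ell_i=g_r(y_i\mid U_i)/g_r(y_i\mid0)$. On (11),
$$\frac{g_r(y_i\mid U_i)}{\bar g_r(y_i)}\le\frac{\min(\ell_i,K)}{1-1/n}.$$
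On both events together, $\mathcal L_{\mathcal T}\le4s\prod_i\min(\ell_i,K)$.

For $\ell\ge0$ we have
$$\ell\min(\ell,K)^\theta-1-(1+\theta)(\ell-1)\le\theta(1+\theta)K^\theta(\ell\log\ell-\ell+1).$$
Indeed, both sides vanish to first order at $\ell=1$. The inequality follows by comparing second derivatives on $(0,K)$ and first derivatives on $(K,\infty)$. Integrating against $g_r(\cdot\mid0)$ and the law of $U$ gives
$$\mathbb E_{\mathbb P_S}\min(\ell_i,K)^\theta\le1+\theta(1+\theta)K^\theta I_r.$$
By Markov's inequality and (10),
$$\mathbb P_S\Big(\prod_i\min(\ell_i,K)>p^{(1-2\eta)r}\Big)\le p^{-\theta\eta r}\le s^{-2r}.$$
There are at most $s^r$ subsets of size $r$, and $4s\le p^\eta$. A union bound proves the claim.

*Step 2: small overlaps.* Let $\Pi$ be the orthogonal projection in $L^2(\mathbb Q)$ onto the statistics of sample degree at most $D$. It retains the Hoeffding components of order at most $D$. Each $\mathbb E_{\mathcal T}$ commutes with integrating out an observation, so it commutes with $\Pi$. Independence of the features also gives $\mathbb E_S\mathbb E_{S'}=\mathbb E_{S\cap S'}$.

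Put $G_S=\mathcal L_S\mathbf 1_{\mathcal E_S}$, which satisfies $\mathbb E_SG_S=G_S$. Suppose that $\mathcal T=S\cap S'$ has size $r\le r_0$. Then
$$0\le\mathbb E_{\mathcal T}G_S\le\mathcal L_{\mathcal T}\,\mathbf 1\{\mathcal L_{\mathcal T}\le p^{(1-\eta)r}\}.$$
Since $\mathbb E_{\mathbb Q}\mathcal L_{\mathcal T}=1$, it follows that
$$\langle\Pi G_S,\Pi G_{S'}\rangle=\langle\Pi\mathbb E_{\mathcal T}G_S,\Pi\mathbb E_{\mathcal T}G_{S'}\rangle\le p^{(1-\eta)r}.\tag{12}$$

*Step 3: large overlaps.* On $\mathcal E_S$, the likelihood ratio of each observation is at most $B$. If $\Psi_I$ depends only on the observations indexed by $I$, then
$$|\langle G_S,\Psi_I\rangle|\le B^{|I|/2}\|\Psi_I\|.$$
Summing over the Hoeffding components and using Cauchy–Schwarz gives
$$\|\Pi G_S\|^2\le(D+1)(nB)^D\le(2K)^D.\tag{13}$$

*Step 4: conclusion.* For independent uniform supports, $\Pr(|S\cap S'|\ge r)\le(s^2/p)^r$. Let $G$ be the average of $G_S$ over $S$. By (12) and (13),
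$$\|\Pi G\|^2\le1+\sum_{r\ge1}(s^2p^{-\eta})^r+p^{-r_0/2}(2K)^D=1+o(1).$$
Put $\varepsilon=1-\mathbb E_{\mathbb Q}G$, which tends to zero by Step 1. Then $\|\Pi G-\mathbb E_{\mathbb Q}G\|\to0$.

Let $\Psi$ have sample degree at most $D$, centered so that $\mathbb E_{\mathbb Q}\Psi=0$. Split $\mathbb E_{\mathbb P}\Psi$ according to whether $\mathcal E_{\mathcal S_0}$ holds. This gives
$$(1-\varepsilon)\,|\mathbb E_{\mathbb P}\Psi|\le|\langle G,\Psi\rangle|+\sqrt{\varepsilon\operatorname{Var}_{\mathbb P}\Psi}\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}\Psi}+\sqrt{\varepsilon\operatorname{Var}_{\mathbb P}\Psi},$$
which rules out weak separation. ∎

In both theorems $n\le s^\nu$ for large $s$, because $\log p\le s$ and $\nu>2$. We may assume that $n\ge2$, since a statistic can ignore observations.

*Proof of Theorem 4.* We may assume that $\delta<1$. Take $\eta=1/4$ and $\theta=\min\{1/2,\delta/(3C_1)\}$. Let $r_0=\lfloor s^{c_1}\rfloor$, where $c_1=\min\{c_0,\delta/(3C_0)\}$. The first condition in (10) holds for $p\ge s^{8/\theta}$. By Lemma 5, the left side of the second is $O(s^{-\delta/3}\log s\,\log p)$, so it holds for large $s$. Lemma 6 gives the result with $c_\delta=c_1/2$. ∎

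*Proof of Theorem 5(ii).* Take $\eta=\delta/4$, $\theta=2\log s/(\eta\log p)$ and $r_0=\lfloor s^{c_0}\rfloor$. Since $\log^2s=o(\log p)$, we have $(1+\theta)s^{C_1\theta}\to1$. Lemma 5 gives
$$nI_r\le(1-\delta+o(1))\,r\log p$$
uniformly in $r\le r_0$. Thus (10) holds, and Lemma 6 applies. ∎

### C.3 Proof of Theorem 5(i)

For $1/M\le|t|\le M$, let $\psi(t,y)$ be $\log(q_t(y)/q_0(y))$ clipped to $[-R,R]$. Set $\psi=0$ for other $t$. Define
$$a_\psi=c_\nu\iint\psi(t,y)\,q_t(y)\,\frac{dy\,dt}{|t|^{\nu+1}},\qquad b_\psi=c_\nu\iint(e^{\psi(t,y)}-1)\,q_0(y)\,\frac{dy\,dt}{|t|^{\nu+1}}.$$
Since $\int q_t^2/q_0\le e^{t^2}$, Lemma 4 shows that $a_\psi-b_\psi\to J$ as $R\to\infty$ and then $M\to\infty$. Fix $R$, $M$ and $\kappa>0$ such that
$$(1+\delta)(a_\psi-b_\psi-\kappa)>J.$$
Put $N=ns^{-\nu/2}$, so that $N\ge(1+\delta)\log p/J$. Select feature $j$ when
$$\max_\pm\sum_{i=1}^n\psi(\pm x_{ij}/\sqrt s,\,y_i)>N(a_\psi-\kappa).$$

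Uniformly on $1/M\le|t|\le M$, the density of $x_j/\sqrt s$ is $(1+o(1))\,c_\nu s^{-\nu/2}|t|^{-\nu-1}$. If $j\notin\mathcal S_0$, Lemma 2 therefore gives
$$\mathbb Ee^{\psi(\pm x_j/\sqrt s,\,y)}=1+s^{-\nu/2}(b_\psi+o(1)).$$
By Markov's inequality, $j$ is selected with probability at most
$$2\exp\{-N(a_\psi-b_\psi-\kappa-o(1))\}=o(1/p).$$

If $j\in\mathcal S_0$, take the sign of $w_j$. By Lemma 2, each summand has mean $s^{-\nu/2}(a_\psi+o(1))$. It is bounded by $R$ and has second moment $O(s^{-\nu/2})$. By Bernstein's inequality, $j$ is missed with probability at most $e^{-cN}$. This is $o(1/s)$ because $\log s=o(\log p)$. A union bound over all features completes the proof. ∎
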